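\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\A{{\mathcal A}}
\def\F{{\mathcal F}}
\def\eps{\epsilon}

\title{Tight Bounds for Large Hyperdimensional Codebooks\\ Generated by a Single Permutation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In hyperdimensional computing (HDC), one can avoid storing a codebook by generating every codeword from one seed vector, using the powers of a coordinate permutation. Thomas et al.\ (2022) set this method aside in favor of hashing and left its capacity undetermined. We show that the largest such codebook in dimension $d$, with pairwise correlations at most $\eps<1$ in absolute value, has $\exp((1+o(1))\eps\sqrt{d\log d})$ codewords whenever $\eps\sqrt{d/\log d}\to\infty$. This extends Landau's theorem on the maximal order of a permutation. If also $\eps\to0$, requiring a $\pm1$ seed multiplies the exponent by $\pi/\sqrt{24}$. Now suppose that codewords are summed to represent the $s$-subsets of $m$ symbols, and that dot-products must give all intersection sizes to within $\Delta\le s/4$. With $R=s^2\log m/\Delta$, the optimal dimension is $\Theta(R^2/\log R)$ once $m$ exceeds a fixed power of $R$. Independent random codewords need only $O(s^3\log m/\Delta^2)$ dimensions. The restriction to sums matters: with bundling by logical OR, a single permutation achieves dimension $O(R^2/\sqrt s)$.
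\end{abstract}

\section{Introduction}

Hyperdimensional computing (HDC) assigns a vector $\phi(a)\in\R^d$ to each symbol $a$ of an alphabet, and represents a set of symbols by superposing their vectors \citep{kanerva}. When the alphabet has millions of symbols, the table of codewords is too large to keep, and they must be generated on demand.

\citet{thomas} generate them by hashing. For an alphabet of size $m$, they show that random codewords, and also Bloom filters, preserve the intersection sizes of all $s$-element sets to within $\Delta$ in dimension $O(s^3\log m/\Delta^2)$. In their Section~4.1 they discuss an older alternative: store a seed $v$ and a permutation $\sigma$ of order at least $m$, and use the codewords $v,\sigma v,\sigma^2v,\dots$. They reject it because a general permutation is expensive to iterate, while a cyclic shift requires $d\ge m$.

These objections leave room for improvement. The order of a permutation can be far larger than $d$, and its powers are easy to evaluate once its cycles are known. Could a well-chosen permutation replace all the hash-functions and keep the same guarantee? For large alphabets it cannot, and we determine what it can achieve. Our results are the following.
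\begin{itemize}
\item Let $g(d)$ be the largest order of a permutation of $d$ points. One orbit can contain $g(d)^{(1+o(1))\eps}$ vectors with pairwise correlations at most $\eps$, and no more, provided $\eps\sqrt{d/\log d}\to\infty$ (Theorem~\ref{thm:capacity}). The upper bound holds for every permutation, seed and choice of powers.
\item If also $\eps\to0$, then $\pm1$ seeds achieve exactly a fraction $\pi/\sqrt{24}\approx0.64$ of this exponent. For the best permutation, a uniformly random seed attains it (Theorem~\ref{thm:bipolar}).
\item Let $\Delta\le s/4$ and $R=s^2\log m/\Delta$, and let $m$ be at least a fixed power of $R$. When sets are encoded by sums, the optimal dimension is
\[
\Theta\left(\frac{s^4\log^2m}{\Delta^2\log R}\right).
\]
This exceeds the bound for random codewords by a factor of order $s\log m/\log R$. When $\Delta=o(s)$ and $m=R^{\omega(1)}$, we also find the leading constant (Theorem~\ref{thm:sum}).
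\item When sets are encoded by logical OR, dimension $O(s^{7/2}\log^2m/\Delta^2)$ suffices (Theorem~\ref{thm:or}). The analysis of \citet{thomas} gives the two bundling rules the same dimension bound. For codebooks generated by a permutation, OR is provably better in part of the parameter range.
\end{itemize}
The main step is a fact about permutations. For any weighting of the coordinates, some power $\sigma^j$, with $j$ at most about $g(d)^\alpha$, fixes an $\alpha$ fraction of the weight (Theorem~\ref{thm:return}).

\section{Background and Related Work}

We first review the use of permutations in HDC, and then the relevant work on residues and orders. Logarithms are natural. We write $C$ for an absolute constant whose value may change, and $f\sim f'$ for $f/f'\to1$. Throughout, $d\ge2$ and
\[
\Lambda=\sqrt{d\log d}.
\]

\subsection{Permutations in HDC}

Powers of a permutation are a standard way to encode positions in a sequence \citep{kanerva}. \citet{clarkson} give sufficient dimensions for sequences encoded by cyclic shifts, with guarantees that hold with high probability for a fixed input. \citet{chen} uses powers of a permutation as position encodings in transformers, and measures their range by the order of the permutation.

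The order counts distinct powers, but says little about how correlated the codewords are. It yields the lower bound $d=\Omega(\log^2m/\log\log m)$, with no dependence on the accuracy $\eps$. The bound of \citet{alon} for arbitrary codebooks is $d=\Omega(\log m/(\eps^2\log(1/\eps)))$, for $m^{-1/2}\le\eps<1/2$. We know of no earlier bound for general permutation orbits that improves on these two. The distinction between permutations and other orthogonal maps is essential here: the orbit of a block-diagonal rotation achieves dimension $O(\eps^{-2}\log m)$ \citep{ambainis}.

\subsection{Orders of Permutations and Residue Codes}

Call a prime power $p^r$, with $r\ge1$, a \emph{component} of an integer $n$ if $p^r\mid n$ and $p^{r+1}\nmid n$. The order of a permutation is the least common multiple of its cycle lengths, and the components of the order sum to at most $d$. \citet{landau} proved that
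\begin{equation}\label{eq:landau}
\log g(d)\sim\Lambda .
\end{equation}
In particular, $\log g(d)=\Theta(\Lambda)$ for all $d\ge2$. \citet{babai} show that a permutation of large order has a nontrivial power with many fixed points. The exponent there is a large divisor of the order, whereas we need the exponent to be small.

Our constructions are based on Chinese remainder codes \citep{grs}, which have been used in HDC by \citet{kymn}. \citet{bailey} study how to choose pairwise coprime moduli for the related measurement matrices in sparse Fourier recovery. The construction in Theorem~\ref{thm:capacity} is of this familiar kind. Our contribution there is the converse, which must handle cycle lengths with arbitrary common factors and seeds with arbitrary signs.

Three ideas in the proofs have earlier sources. Summing vectors that agree on a set of coordinates, found by pigeonhole, is used for sparsity lower bounds by \citet{nelson}. Writing integers as products of factors from small sets goes back to \citet{erdos}. The proof of Theorem~\ref{thm:or} adapts the subsampling argument of \citet{lund} to random prime moduli.

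\section{Problem Formulation}

Let $\A$ be an alphabet of $m$ symbols, and let $[d]=\{1,\dots,d\}$. A permutation $\sigma$ of $[d]$ acts on $\R^d$ by $(\sigma v)_{\sigma(i)}=v_i$.

\begin{definition}
\textbf{Orbit Codebook.} An orbit codebook is a map $\phi(a)=\sigma^{e(a)}v$, where $\sigma$ is a permutation of $[d]$, $v\in\R^d$ is a nonzero seed, and $e:\A\to\mathbb Z$ is arbitrary. It is \emph{consecutive} if $\A=\{0,\dots,m-1\}$ and $e(a)=a$. It is \emph{bipolar} if all coordinates of $v$ have the same absolute value. It is \emph{$\eps$-incoherent} if
\[
|\phi(a)\cdot\phi(b)|\le\eps\|v\|_2^2\quad\text{for all }a\ne b.
\]
\end{definition}

Let $M(d,\eps)$ be the largest $m$ for which an $\eps$-incoherent orbit codebook exists in dimension $d$. Define $M_\pm(d,\eps)$ in the same way for bipolar codebooks. All our constructions are consecutive. The converse bounds in our theorems allow any $e$, so they also apply when the exponent is chosen by a hash-function.

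For sets we use the criterion of \citet[Section~3]{thomas}.

\begin{definition}
\textbf{$\Delta$-Dot-Product Preserving Encoding.} A map $\phi$ from the $s$-subsets of $\A$ to $\R^d$ is $\Delta$-dot-product preserving if
\[
\big|\phi(x)\cdot\phi(x')-|x\cap x'|\big|\le\Delta\quad\text{for all $s$-subsets }x,x'.
\]
\end{definition}

They show that such a map keeps two classes linearly separable if the squared distance between the convex hulls of their indicator vectors exceeds $6\Delta$.

Let $D(m,s,\Delta)$ be the least dimension of an orbit codebook whose sum encoding $\phi(x)=\sum_{a\in x}\phi(a)$ is $\Delta$-dot-product preserving. Define $D_\pm(m,s,\Delta)$ in the same way for bipolar codebooks. Any normalizing factor can be absorbed into the seed.

\section{Encoding Symbols by Permutation}

We begin with individual symbols, first for unrestricted seeds and then for the bipolar seeds customary in HDC.

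\subsection{Generating Sparse Codes by Permutation}
\label{sec:sparse}

Let $q_1,\dots,q_k$ be the components of $g(d)$. Give $\sigma$ one cycle of each length $q_i$, and let it fix any remaining coordinates. Put the value $\sqrt{\log q_i/\log g(d)}$ in one coordinate of the $i$-th cycle, for each $i$, and set all other coordinates of $v$ to zero. Then $\|v\|_2=1$, and for every $j\ge1$,
\begin{equation}\label{eq:crt}
0\le v\cdot\sigma^jv=\sum_{i:\,q_i\mid j}\frac{\log q_i}{\log g(d)}\le\frac{\log j}{\log g(d)},
\end{equation}
because the $q_i$ are pairwise coprime. The codeword of $a$ is specified by the $k<\sqrt{2d}$ residues $a\bmod q_i$, so the permutation never has to be iterated.

As an illustration, the $46$ primes below $200$ have sum $4227$ and product above $10^{81}$. The same recipe therefore places $10^8$ symbols in dimension $4227$, with correlations below $0.1$.

The next theorem says that no orbit codebook does substantially better.

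\begin{theorem}\label{thm:capacity}
For all $d\ge2$, $0<\eps<1$ and $0<\eta\le1$,
\[
g(d)^\eps\le M(d,\eps)\le d^{C/\eta^2}g(d)^{(1+\eta)\eps}.
\]
In particular, $\log M(d,\eps)\sim\eps\sqrt{d\log d}$ whenever $\eps\sqrt{d/\log d}\to\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:capacity}. Codewords whose exponents are congruent modulo $j$ agree on the fixed points of $\sigma^j$. If $j$ is much smaller than $m$, there are many such codewords, so these fixed points can carry little more than an $\eps$ fraction of the squared norm of the seed. It remains to find a small $j$ for which they carry more.

\begin{theorem}\label{thm:return}
Let $\sigma$ be a permutation of $[d]$, and let $w$ be a probability measure on $[d]$. For all $0\le\alpha<1$ and $0<\eta\le1$, there is an integer $j$ with
\[
1\le j\le d^{C/\eta^2}g(d)^{(1+\eta)\alpha}
\]
such that the fixed points of $\sigma^j$ have measure greater than $\alpha$.
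\end{theorem}

The proof is in Appendix~\ref{app:return}.

\begin{remark}
There are fewer than $\sqrt{2d}$ distinct cycle lengths. Multiplying the heaviest ones gives $\log j=O((1+\alpha\sqrt d)\log d)$, which loses a factor $\sqrt{\log d}$. Selecting a fraction of the components of the order has a different problem: a cycle is fixed only when the primes of \emph{all} its components have been selected. We handle lengths with several large components separately, by showing that they can be covered by the divisors of a few integers of size polynomial in $d$.
\end{remark}

\subsection{Generating Dense Codes by Permutation}

With a bipolar seed, the weight of a cycle is proportional to its length. Short cycles must then be repeated to give the different primes comparable weights. This costs a constant factor in the exponent.

\begin{theorem}\label{thm:bipolar}
Suppose that $\eps\to0$ and $\eps\sqrt{d/\log d}\to\infty$. Then
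\[
\log M_\pm(d,\eps)\sim\frac{\pi}{\sqrt{24}}\,\eps\sqrt{d\log d}.
\]
This rate is attained, with probability tending to one, by a consecutive codebook with an explicit permutation and a uniformly random seed in $\{\pm1\}^d$.
\end{theorem}

The proof is in Appendix~\ref{app:bipolar}. The permutation has $\lfloor h/p\rfloor$ cycles of length $p$ for almost every prime $p\le h$, where $h\sim\sqrt6\,\Lambda/\pi$.

\begin{remark}
A uniformly random permutation does far worse. The cycle through a given coordinate has uniformly distributed length $\ell$, so $\ell\ge2\eps d$ with probability at least $1-2\eps$. In that event, Lemma~\ref{lem:pigeon} below, with $j=\ell$ and $T=\lfloor1/\eps\rfloor+1$, shows that every $\eps$-incoherent bipolar codebook for this permutation has $m<2d/\eps$.
\end{remark}

\section{Encoding Sets by Permutation}

We now consider the two bundling rules of \citet{thomas}. In this section,
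\[
R=\frac{s^2\log m}{\Delta}.
\]

\subsection{Bundling by Sum}

If a codebook with a unit seed is $(\Delta/s^2)$-incoherent, then its sum encoding is $\Delta$-dot-product preserving, since there are at most $s^2$ cross terms. Independent random codewords improve on this estimate because the cross terms partly cancel. The next theorem shows that, for large alphabets, orbit codebooks gain nothing from cancellation.

\begin{theorem}\label{thm:sum}
There is an absolute constant $C_0$ such that the following holds. Let $s\ge1$, $m\ge2s$ and $0<\Delta\le s/4$.
\begin{enumerate}
\item[(a)] If $m\ge R^{C_0}$, then $D(m,s,\Delta)=\Theta(R^2/\log R)$, with absolute implied constants.
\item[(b)] If $\Delta/s\to0$ and $\log m/\log R\to\infty$, then
\[
D(m,s,\Delta)\sim\frac12\cdot\frac{R^2}{\log R}
\qquad\text{and}\qquad
D_\pm(m,s,\Delta)\sim\frac{12}{\pi^2}\cdot\frac{R^2}{\log R}.
\]
\end{enumerate}
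\end{theorem}

The proof is in Appendix~\ref{app:sum}. Some polynomial lower bound on $m$ is necessary, since the cyclic shifts of a basis vector give $D(m,s,\Delta)\le m$.

\begin{remark}
One can also keep a pool of $n$ seeds, as in the FPGA baseline of \citet[Section~7.4]{thomas}. Some seed then serves at least $m'=\lceil m/n\rceil$ symbols, so the lower bounds apply with $m'$ in place of $m$, whenever $m'$ satisfies the hypotheses. For $m$ above a suitable fixed power of $R$, even $m^{0.99}$ seeds save only a constant factor in the dimension.
\end{remark}

\subsection{Bundling by OR}

Give $\sigma$ cycles of lengths $p_1,\dots,p_k$, and let the seed be binary with a single one in each cycle. Let $\psi(x)\in\{0,1\}^d$ be the coordinate-wise OR of the consecutive codewords $\sigma^av$, for $a\in x$. This is a partitioned Bloom filter whose hash-functions are $a\mapsto a\bmod p_i$.

\begin{theorem}\label{thm:or}
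Let $s\ge1$, $m\ge2s$ and $0<\Delta\le s$. There are primes $p_1,\dots,p_k$, not necessarily distinct, with
\[
k=O\left(\frac{s^{3/2}\log m}{\Delta}\right)
\qquad\text{and}\qquad
d=\sum_ip_i=O\left(\frac{s^{7/2}\log^2m}{\Delta^2}\right),
\]
such that $\phi(x)=\psi(x)/\sqrt k$ is $\Delta$-dot-product preserving.
\end{theorem}

The proof is in Appendix~\ref{app:or}. This dimension is $O(R^2/\sqrt s)$. In the range of Theorem~\ref{thm:sum}(a), it is asymptotically smaller than that of every sum encoding of an orbit codebook once $\sqrt s/\log R\to\infty$. The reason is that two sets which collapse onto the same point of a cycle contribute $s^2$ to the dot-product under addition, but only $1$ under OR.

\begin{remark}\label{rem:any}
For consecutive codebooks, no bundling rule that commutes with permutations removes the nearly quadratic dependence on $\log m$. Such a rule satisfies $\phi(x+j)=\sigma^j\phi(x)$. If it is $\Delta$-dot-product preserving, then the encodings of $\lfloor m/s\rfloor$ disjoint translates of $\{0,\dots,s-1\}$ form a $\frac{\Delta}{s-\Delta}$-incoherent orbit codebook. Under the hypotheses of Theorem~\ref{thm:sum}(a), with $C_0$ large enough, Theorem~\ref{thm:capacity} then gives $d=\Omega(s^2\log^2m/(\Delta^2\log R))$.
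\end{remark}

\section{Conclusion and Discussion}

A single permutation can generate a nearly orthogonal codebook of size superpolynomial in $d$, with each codeword computed from a list of residues. For large alphabets it still cannot match the dimension of hashing. Some small power of the permutation always fixes a substantial part of the seed, and Landau's function determines how small that power is.

Our lower bounds concern dot-product preservation over all $s$-subsets. They do not address guarantees for a single query, records restricted to one symbol per field, or classifiers that succeed without preserving dot-products. The best exponent of $s$ for bundling by OR also remains open: Theorem~\ref{thm:or} and Remark~\ref{rem:any} do not match.

\begin{thebibliography}{99}

\bibitem[Alon(2003)]{alon}
N.~Alon. Problems and results in extremal combinatorics I. \emph{Discrete Mathematics}, 273:31--53, 2003.

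\bibitem[Ambainis and Nahimovs(2008)]{ambainis}
A.~Ambainis and N.~Nahimovs. Improved constructions of quantum automata. arXiv:0805.1686, 2008.

\bibitem[Babai and Seress(2014)]{babai}
L.~Babai and \'A.~Seress. Element order versus minimal degree in permutation groups: an old lemma with new applications. arXiv:1401.0489, 2014.

\bibitem[Bailey et~al.(2012)]{bailey}
J.~Bailey, M.~A. Iwen, and C.~V. Spencer. On the design of deterministic matrices for fast recovery of Fourier compressible functions. \emph{SIAM Journal on Matrix Analysis and Applications}, 33(1), 2012.

\bibitem[Chen(2021)]{chen}
P.~Chen. PermuteFormer: Efficient relative position encoding for long sequences. arXiv:2109.02377, 2021.

\bibitem[Clarkson et~al.(2023)]{clarkson}
K.~L. Clarkson, S.~Ubaru, and E.~Yang. Capacity analysis of vector symbolic architectures. arXiv:2301.10352, 2023.

\bibitem[Erd\H{o}s(1938)]{erdos}
P.~Erd\H{o}s. On sequences of integers no one of which divides the product of two others and on some related problems. \emph{Mitt. Forsch.-Inst. Math. Mech. Univ. Tomsk}, 2:74--82, 1938.

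\bibitem[Goldreich et~al.(2000)]{grs}
O.~Goldreich, D.~Ron, and M.~Sudan. Chinese remaindering with errors. \emph{IEEE Transactions on Information Theory}, 46(4):1330--1338, 2000.

\bibitem[Kanerva(2009)]{kanerva}
P.~Kanerva. Hyperdimensional computing: An introduction to computing in distributed representation with high-dimensional random vectors. \emph{Cognitive Computation}, 1(2):139--159, 2009.

\bibitem[Kymn et~al.(2023)]{kymn}
C.~J. Kymn, D.~Kleyko, E.~P. Frady, C.~Bybee, P.~Kanerva, F.~T. Sommer, and B.~A. Olshausen. Computing with residue numbers in high-dimensional representation. arXiv:2311.04872, 2023.

\bibitem[Landau(1903)]{landau}
E.~Landau. \"Uber die Maximalordnung der Permutationen gegebenen Grades. \emph{Archiv der Mathematik und Physik (3)}, 5:92--103, 1903.

\bibitem[Lund and Potukuchi(2020)]{lund}
B.~Lund and A.~Potukuchi. On the list recoverability of randomly punctured codes. arXiv:2005.02478, 2020.

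\bibitem[Montgomery and Vaughan(2007)]{mv}
H.~L. Montgomery and R.~C. Vaughan. \emph{Multiplicative Number Theory I: Classical Theory}. Cambridge University Press, 2007.

\bibitem[Nelson and Nguyen(2012)]{nelson}
J.~Nelson and H.~L. Nguyen. Sparsity lower bounds for dimensionality reducing maps. arXiv:1211.0995, 2012.

\bibitem[Thomas et~al.(2022)]{thomas}
A.~Thomas, B.~Khaleghi, G.~K. Jha, S.~Dasgupta, N.~Himayat, R.~Iyer, N.~Jain, and T.~Rosing. Streaming encoding algorithms for scalable hyperdimensional computing. arXiv:2209.09868, 2022.

\end{thebibliography}

\appendix
\section{Appendix}

The letter $p$ denotes a prime and $q$ a prime power. Besides \eqref{eq:landau}, we use the following classical facts \citep[Chapters~2, 3 and~6]{mv}.
\begin{itemize}
\item \textbf{Chebyshev's bounds.} For $X\ge2$, there are $O(X/\log X)$ prime powers up to $X$. In particular, $\sum_{q\le X}\log q=O(X)$. There are at least $c_0X/\log X$ primes in $(X,2X]$, for an absolute constant $0<c_0\le1$.
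\item \textbf{The prime number theorem}, in the form $\sum_{q\le X}q\sim X^2/(2\log X)$.
\item \textbf{The upper bound sieve.} Uniformly for $X\ge1$ and $P\ge2$, the number of integers in $[2,X]$ whose prime factors all exceed $P$ is $O(X/\log P)$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:return}}
\label{app:return}

We start with the covering lemma.

\begin{lemma}\label{lem:cover}
Let $L\ge1$ and $y\ge\max\{2,\log L\}$. There is a family of $O(L\log L/y^2)$ integers in $[2,e^{6y}]$ with the following property. If $\ell\le L$ has at least two components, and all its components exceed $y$, then $\ell$ divides a member of the family.
\end{lemma}

\begin{proof}
If $L\le y^2$, there is no such $\ell$ and we take the empty family. So assume $L>y^2\ge4$.

Any set $B$ of integers in $[2,L]$ can be partitioned into at most $1+y^{-1}\sum_{b\in B}\log b$ nonempty \emph{blocks}, each with product at most $e^{2y}$. To do so, add elements to a block until its product first exceeds $e^y$, and then start a new block. Since each element is at most $L\le e^y$, no product exceeds $e^{2y}$. We apply this to two kinds of sets.

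(i) For $X\ge y$, the prime powers up to $\min\{X,L\}$ form $O(X/y)$ blocks, by Chebyshev's bounds.

(ii) For $y\le P\le X\le L$, consider the integers $n\in[2,X]$ whose components all exceed $P$. Write $n=ab$, where $b$ is the product of the components that are primes. Every prime in $a$ has exponent at least two, so $a$ is a square times a cube. The reciprocals of such numbers have a finite sum, and $O(\sqrt X)$ of them are at most $X$. By the sieve bound, the number of $n$ with $b>1$ is
\[
\sum_aO\left(\frac{X}{a\log P}\right)=O\left(\frac X{\log P}\right).
\]
The number with $b=1$ is $O(\sqrt X)$, which is also $O(X/\log P)$. These integers therefore form $O(X\log L/(y\log P))$ blocks. The additive $1$ is absorbed because $X\ge y$ and $L\ge P$.

Call the numbers $y,2y,4y,\dots$ \emph{scales}. Since $y\ge2$, there are at most $\log_2X$ scales up to any $X\ge y$.

Suppose first that $\ell=q_1q_2$ has exactly two components, with $q_1<q_2$. Choose the scale $P$ with $P<q_1\le2P$. Then $P<q_2\le L/P$. For every scale $P<\sqrt L$, include in the family all products of one block from (i) with $X=2P$ and one block from (i) with $X=L/P$. One of these products is divisible by $\ell$. Their number is
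\[
\sum_PO\left(\frac Py\cdot\frac L{Py}\right)=O\left(\frac{L\log L}{y^2}\right).
\]

Now suppose that $\ell$ has at least three components. Write $\ell=q_1q_2n$, where $q_1<q_2$ are the two smallest. Choose scales $P_1\le P_2$ with $P_i<q_i\le2P_i$. All components of $n$ exceed $P_2$, and $P_2<n\le L/(P_1P_2)$. For every pair of scales $P_1\le P_2$ with $P_1P_2^2\le L$, include all products of three blocks: one from (i) with $X=2P_1$, one from (i) with $X=2P_2$, and one from (ii) with $P=P_2$ and $X=L/(P_1P_2)$. One of these products is divisible by $\ell$. A pair of scales contributes
\[
O\left(\frac{P_1}y\cdot\frac{P_2}y\cdot\frac{L\log L}{P_1P_2\,y\log P_2}\right)
=O\left(\frac{L\log L}{y^3\log P_2}\right)
\]
products. There are $O(\log L)$ choices of $P_2$, and for each there are $O(\log P_2)$ choices of $P_1$. The total is $O(L\log^2L/y^3)$, which is $O(L\log L/y^2)$ because $y\ge\log L$.

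Each member of the family is a product of two or three blocks, so it lies in $[2,e^{6y}]$.
\end{proof}

The following notation is also used in Appendix~\ref{app:bipolar}. Given $\sigma$, $w$ and $0<\eta\le1$, let $f(j)$ be the $w$-measure of the fixed points of $\sigma^j$. This is the measure of the cycles whose lengths divide $j$. Put
\[
y=3\eta^{-2}\log d,\qquad L=\min\{d,\Lambda/\eta\},\qquad H=\operatorname{lcm}(1,\dots,\lfloor y\rfloor).
\]
Then $y\ge\max\{2,\log L\}$ and $\log H=O(y)$. For a cycle length $\ell$, let $\ell^*$ be the product of the components of $\ell$ that exceed $y$, so that $\ell\mid H\ell^*$. Call the cycle \emph{regular} if $\ell\le L$ and $\ell^*$ has exactly one component, and \emph{exceptional} otherwise. A family of integers \emph{covers} the cycle if $\ell^*$ divides one of its members. The \emph{cost} of a family is the sum of the logarithms of its members.

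\begin{lemma}\label{lem:exceptional}
The exceptional cycles are covered by a family of integers in $[2,e^{6y}]$ of cost at most $1+C\eta\Lambda$.
\end{lemma}

\begin{proof}
The integer $2$ covers the cycles with $\ell^*=1$, at cost less than $1$.

Cycles longer than $L$ exist only if $L=\Lambda/\eta$, and there are at most $d/L$ of them. Their own lengths cover them, at cost at most $(d/L)\log d=\eta\Lambda$.

For every other exceptional cycle, $\ell^*\le L$ has at least two components, all exceeding $y$. The family of Lemma~\ref{lem:cover} covers these cycles, at cost
\[
6y\cdot O(L\log L/y^2)=O(\eta^2L)=O(\eta\Lambda).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:greedy}
Suppose that a family of integers in $[2,e^{6y}]$, of cost at most $K$, covers a collection of cycles of total measure $W$. For every $0\le\alpha<W$, there is a positive integer $j$ with $f(j)>\alpha$ and $\log j\le\alpha K/W+Cy$.
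\end{lemma}

\begin{proof}
Assign each cycle of the collection to one member that covers it. Let $W_i$ be the measure assigned to the member $n_i$, and order the members so that $W_i/\log n_i$ is nonincreasing. For every initial segment, the ratio of measure to cost is at least the overall ratio, hence at least $W/K$.

Let $t$ be the first index with $W_1+\dots+W_t>\alpha$. The first $t-1$ members have measure at most $\alpha$, so their cost is at most $\alpha K/W$. Take $j=Hn_1\cdots n_t$. The length of every cycle assigned to $n_1,\dots,n_t$ divides $j$, so $f(j)>\alpha$. Finally, $\log H+\log n_t=O(y)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:return}]
The components of the order of $\sigma$ cover all regular cycles. Each lies in $[2,d]$, and their cost is at most $\log g(d)$. Together with the family of Lemma~\ref{lem:exceptional}, they cover every cycle. Lemma~\ref{lem:greedy} with $W=1$ gives $j$ with $f(j)>\alpha$ and
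\[
\log j\le\alpha\big(\log g(d)+1+C\eta\Lambda\big)+Cy
\le(1+C\eta)\,\alpha\log g(d)+C\eta^{-2}\log d,
\]
where we used $\Lambda=O(\log g(d))$. Dividing $\eta$ by an absolute constant gives the stated bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:capacity}}
\label{app:capacity}

For later use, we work with a condition weaker than incoherence. Let $T\ge2$ be an integer and $\eps>0$. Call an orbit codebook \emph{$(\eps,T)$-spread} if, for every set of $T$ symbols, the mean of $\phi(a)\cdot\phi(b)$ over distinct $a,b$ in that set is at most $\eps\|v\|_2^2$. An $\eps$-incoherent codebook is $(\eps,T)$-spread for every $T$. From now on, $w$ gives coordinate $i$ the measure $v_i^2/\|v\|_2^2$.

\begin{lemma}\label{lem:pigeon}
For an $(\eps,T)$-spread orbit codebook, $f(j)\le\eps+1/T$ for every integer $1\le j\le m/T$. If, in addition, $T\ge d$ and $\eps+1/T<1$, then for all $0<\eta\le1$,
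\begin{equation}\label{eq:spread}
m\le T\,d^{C/\eta^2}g(d)^{(1+\eta)\eps}.
\end{equation}
\end{lemma}

\begin{proof}
Rescale so that $\|v\|_2=1$. If $j\le m/T$, there is a set $B$ of $T$ symbols whose exponents are all congruent to one integer $r$ modulo $j$. On the fixed points of $\sigma^j$, each of their codewords agrees with $\sigma^rv$. These fixed points form a union of cycles of $\sigma$, so the restriction of $\sigma^rv$ to them has squared norm $f(j)$. Hence
\[
T^2f(j)\le\Big\|\sum_{a\in B}\phi(a)\Big\|_2^2\le T+T(T-1)\eps,
\]
which proves the first claim.

For the second, apply Theorem~\ref{thm:return} with $\alpha=\eps+1/T$. The resulting $j$ must exceed $m/T$. This gives \eqref{eq:spread}, since $g(d)^{(1+\eta)/T}\le g(d)^{2/d}=O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:capacity}]
By \eqref{eq:crt}, the exponents $0,1,\dots,\lfloor g(d)^\eps\rfloor$ give an $\eps$-incoherent codebook. This proves the lower bound.

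If $\eps+1/d<1$, the upper bound is \eqref{eq:spread} with $T=d$. Otherwise, the codewords are distinct because $\eps<1$, and so
\[
m\le g(d)\le g(d)^{\eps+1/d}=O(g(d)^\eps).
\]

If $\eps\sqrt{d/\log d}\to\infty$, then $d\to\infty$ and $\log d=o(\eps\Lambda)$. The asymptotic formula follows from \eqref{eq:landau} by taking the limit with $\eta$ fixed, and then letting $\eta\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bipolar}}
\label{app:bipolar}

Let $\kappa=\pi/\sqrt{24}$. We first show that, as $h\to\infty$,
\begin{equation}\label{eq:zeta}
\sum_{q\le h}q\left\lfloor\frac hq\right\rfloor\sim\frac{\pi^2}{12}\cdot\frac{h^2}{\log h}.
\end{equation}
The left side equals $\sum_{n\ge1}\sum_{q\le h/n}q$. Fix $N$. By the prime number theorem, the terms with $n\le N$ contribute $(1+o(1))\frac{h^2}{2\log h}\sum_{n\le N}n^{-2}$. The remaining terms involve only prime powers $q\le h/N$, each of which contributes at most $h$ in total. For large $h$ they therefore sum to $O(h^2/(N\log h))$. Letting $N\to\infty$ proves \eqref{eq:zeta}.

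\begin{lemma}\label{lem:bipolar}
Suppose that $\eps\to0$, $\eps\sqrt{d/\log d}\to\infty$ and $d\le T\le d^2$. Then every bipolar $(\eps,T)$-spread orbit codebook has $\log m\le(\kappa+o(1))\eps\Lambda$.
\end{lemma}

\begin{proof}
Suppose that $\log m\ge\theta\eps\Lambda$ along a sequence of codebooks, for a fixed $\theta>0$. We show that $\theta\le\kappa$.

Fix $0<\eta\le1$, take $y,L,H$ as in Appendix~\ref{app:return}, and put $\alpha=\eps+1/T$. Then $\alpha\sim\eps$ and $\log L\sim\frac12\log d$. The quantities $y$, $\log H$ and $\log T$ are all $o(\eps\Lambda)$. Since the seed is bipolar, $w$ is uniform.

Let $W$ be the fraction of coordinates on exceptional cycles. If $W>\alpha$, then Lemmas~\ref{lem:exceptional} and~\ref{lem:greedy} give $j$ with $f(j)>\alpha$, and Lemma~\ref{lem:pigeon} forces $j>m/T$. Thus
\[
\theta\eps\Lambda-\log T\le\frac{\alpha(1+C\eta\Lambda)}W+Cy.
\]
It follows that $W\le C\eta/\theta+o(1)$. This bound also holds if $W\le\alpha$, because $\alpha\to0$.

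For each prime power $q\le L$, let $n_q$ be the number of coordinates on regular cycles with $\ell^*=q$. Each such cycle has length divisible by $q$, so $q\mid n_q$. Put
\[
u=\left\lfloor\frac{\theta\eps\Lambda-\log(TH)}{\log L}\right\rfloor\sim\frac{2\theta\eps\Lambda}{\log d},
\qquad
h=\frac{\alpha d}u\sim\frac{\Lambda}{2\theta}.
\]
If $Q$ is a set of at most $u$ prime powers up to $L$, then $j=H\prod_{q\in Q}q$ is at most $m/T$. By Lemma~\ref{lem:pigeon},
\[
\sum_{q\in Q}n_q\le d\,f(j)\le\alpha d.
\]
Consequently, fewer than $u$ of the numbers $n_q$ exceed $h$, and those that do sum to at most $\alpha d$. Every other $n_q$ is a multiple of $q$ not exceeding $h$, so it is at most $q\lfloor h/q\rfloor$. By \eqref{eq:zeta},
\[
(1-W-\alpha)d\le\sum_{q\le h}q\left\lfloor\frac hq\right\rfloor
\sim\frac{\pi^2}{12}\cdot\frac{d\log d}{4\theta^2}\cdot\frac2{\log d}
=\frac{\kappa^2}{\theta^2}\,d.
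\]
In the limit, $1-C\eta/\theta\le\kappa^2/\theta^2$. Letting $\eta\to0$ gives $\theta\le\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bipolar}]
The upper bound is Lemma~\ref{lem:bipolar} with $T=d$. For the construction, let
\[
S(h)=\sum_{h/\log h<p\le h}p\left\lfloor\frac hp\right\rfloor.
\]
This sum omits $o(h/\log h)$ terms from \eqref{eq:zeta}, each at most $h$, so it has the same asymptotic value. Let $h\ge3$ be the least integer with $S(h)\ge d$. Then $d\sim\pi^2h^2/(12\log h)$, and so $h\sim\Lambda/(2\kappa)$.

List $\lfloor h/p\rfloor$ cycles of length $p$ for every prime $p$ in the sum. Place these cycles on disjoint coordinates, stopping if the next one does not fit. Fewer than $h$ coordinates remain, and we let $\sigma$ fix them.

Fix $0<\theta<\kappa$, and let $m=\lfloor e^{\theta\eps\Lambda}\rfloor$. An integer $1\le j<m$ has at most $\log m/\log(h/\log h)$ prime factors above $h/\log h$, and each prime accounts for at most $h$ coordinates. The number of fixed points of $\sigma^j$ is therefore at most
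\[
h+\frac{h\log m}{\log(h/\log h)}=\left(\frac\theta\kappa+o(1)\right)\eps d,
\]
where we used $\Lambda=o(\eps d)$.

Draw $v$ uniformly from $\{\pm1\}^d$. Then $v\cdot\sigma^jv$ is the number of fixed points of $\sigma^j$ plus
\[
Z_j=\sum_{i:\,\sigma^j(i)\ne i}v_iv_{\sigma^j(i)}.
\]
Properly color the edges around each nontrivial cycle of $\sigma^j$ with three colors, treating a $2$-cycle as two parallel edges. Terms of one color involve disjoint pairs of coordinates, so they are independent uniform signs. By Hoeffding's inequality, their sum exceeds $2\sqrt{d\log m}$ in absolute value with probability at most $2m^{-2}$. Hence, with probability at least $1-6/m$, all $1\le j<m$ satisfy
\[
|Z_j|\le6\sqrt{d\log m}=O\big(\sqrt{\eps d\Lambda}\big)=o(\eps d).
\]
For large $d$, the consecutive codebook is then $\eps$-incoherent. Since $\theta<\kappa$ was arbitrary, we may let $\theta\to\kappa$ sufficiently slowly, which completes the proof.
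\end{proof}

\subsection{Proof of Theorem \ref{thm:sum}}
\label{app:sum}

\begin{proof}
The hypotheses give $R\ge4s\log m$. In particular, $R>2s$ and $\log R>1$, and in part (b) we have $R\to\infty$.

\medskip\noindent\emph{Upper bounds.} It suffices to find a $(\Delta/s^2)$-incoherent codebook and normalize its seed. By Theorem~\ref{thm:capacity}, one exists whenever $\log g(d)\ge R$. By \eqref{eq:landau}, this holds for some $d=O(R^2/\log R)$, and for some $d\sim R^2/(2\log R)$ as $R\to\infty$.

For bipolar codebooks in part (b), fix $\delta>0$ and take
\[
\eps=\frac{\Delta}{s^2}=\frac{\log m}{R},
\qquad
d=\left\lceil\frac{(1+\delta)R^2}{2\kappa^2\log R}\right\rceil.
\]
Then $\eps\to0$, and $\eps\sqrt{d/\log d}=\Theta(\log m/\log R)\to\infty$. Theorem~\ref{thm:bipolar} gives $\log M_\pm(d,\eps)\sim\sqrt{1+\delta}\,\log m$, so eventually $D_\pm\le d$. As $1/(2\kappa^2)=12/\pi^2$ and $\delta$ is arbitrary, this is the required upper bound.

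\medskip\noindent\emph{Lower bounds.} Suppose that the sum encoding of an orbit codebook is $\Delta$-dot-product preserving. For $B\subseteq\A$ with $|B|\ge2s$, let $c_B$ be the mean of $\phi(a)\cdot\phi(b)$ over distinct $a,b\in B$. For a uniformly random pair of disjoint $s$-subsets $x,x'$ of $B$, we have $\E[\phi(x)\cdot\phi(x')]=s^2c_B$. Hence $|c_B|\le\Delta/s^2$. For a uniformly random $s$-subset $x$ of $\A$,
\[
s-\Delta\le\E\|\phi(x)\|_2^2=s\|v\|_2^2+s(s-1)c_\A\le s\|v\|_2^2+\Delta.
\]
Thus $\|v\|_2^2\ge1-2\Delta/s$, and the codebook is $(\eps,T)$-spread with
\[
\eps=\frac{\Delta}{s^2(1-2\Delta/s)}\le\frac{2\Delta}{s^2}\le\frac12,
\qquad T=2sd\ge4.
\]
We may assume $d\le R^2$, since otherwise the claimed lower bounds hold. Then $T\le R^3$, and \eqref{eq:spread} gives
\begin{equation}\label{eq:sets}
\log m\le(1+\eta)\,\eps\log g(d)+C\eta^{-2}\log R.
\end{equation}

For part (a), take $\eta=1$, and choose $C_0$ so that the last term is at most $\frac12\log m$. Then $\log g(d)\ge R/8$, so $d\log d=\Omega(R^2)$. Since $\log d\le2\log R$, we obtain $d=\Omega(R^2/\log R)$.

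For part (b), we have $\eps\sim\log m/R$, and the last term of \eqref{eq:sets} is $o(\log m)$ for every fixed $\eta$. Hence $\log g(d)\ge(1-o(1))R$. By \eqref{eq:landau}, $d\ge(1-o(1))R^2/(2\log R)$.

Finally, suppose that the codebook is bipolar. The bound just proved shows that $\eps\sqrt{d/\log d}\to\infty$, and that eventually $d\ge2s$, so that $T\le d^2$. Also $\eps\to0$. Lemma~\ref{lem:bipolar} now gives $\Lambda\ge(1-o(1))R/\kappa$, and therefore $d\ge(1-o(1))R^2/(2\kappa^2\log R)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:or}}
\label{app:or}

Following \citet{lund}, we detect the collisions in a set through a random subset of about the square root of its size.

\begin{proof}
For $u\subseteq\A=\{0,\dots,m-1\}$, let $u_p$ be its set of residues modulo $p$, and let $\xi_p(u)=|u|-|u_p|$. This quantity is nonnegative and does not decrease when $u$ is enlarged. If $u=x\cup x'$, inclusion--exclusion gives
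\[
|x_p\cap x'_p|-|x\cap x'|=\xi_p(u)-\xi_p(x)-\xi_p(x'),
\]
and the right side has absolute value at most $\xi_p(u)$. Also, $\psi(x)\cdot\psi(x')=\sum_i|x_{p_i}\cap x'_{p_i}|$. Writing $n=2s$, it therefore suffices to arrange that
\begin{equation}\label{eq:loss}
\sum_{i=1}^k\xi_{p_i}(u)\le k\Delta\quad\text{whenever }|u|\le n.
\end{equation}

Put
\[
X=\frac{8n^2\log m}{c_0\Delta},
\qquad
k=\left\lceil\frac{16n^{3/2}\log m}\Delta\right\rceil,
\]
and draw $p_1,\dots,p_k$ independently and uniformly from the primes in $(X,2X]$. Then $k$ and $d\le2kX$ satisfy the stated bounds. A difference of two distinct symbols has at most $\log m/\log X$ prime factors above $X$. So $p_i$ divides it with probability at most
\[
\beta=\frac{\log m}{c_0X}=\frac\Delta{8n^2}.
\]

For $z\subseteq\A$, let $N(z)$ be the number of indices $i$ with $\xi_{p_i}(z)>0$. If $|z|=b$, then $N(z)$ is a sum of $k$ independent indicators, each with mean at most $\beta\binom b2$. Hence $\E e^{N(z)}\le\exp\big(2k\beta\binom b2\big)$. By Markov's inequality, the bound
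\begin{equation}\label{eq:collisions}
N(z)\le2k\beta\binom{|z|}2+2|z|\log m
\end{equation}
fails with probability at most $m^{-2b}$. It always holds when $b\le1$. Since $\sum_{b\ge2}m^bm^{-2b}\le1/2$, we can fix primes for which \eqref{eq:collisions} holds for every $z$.

Now let $|u|\le n$, and form $z$ by keeping each element of $u$ independently with probability $n^{-1/2}$. A residue class containing $r\ge1$ elements of $u$ contains $\lfloor r/2\rfloor\ge(r-1)/2$ disjoint pairs. So, for any prime $p$, the set $u$ contains $t$ disjoint congruent pairs, for some $t$ with $\xi_p(u)/2\le t\le n/2$. Each pair survives independently with probability $1/n$, which gives
\[
\Pr\big(\xi_p(z)>0\big)\ge1-(1-1/n)^t\ge\frac t{2n}\ge\frac{\xi_p(u)}{4n}.
\]
We have $\E\binom{|z|}2\le n/2$ and $\E|z|\le\sqrt n$. Summing over the chosen primes and applying \eqref{eq:collisions},
\[
\sum_{i=1}^k\xi_{p_i}(u)\le4n\,\E N(z)\le4k\beta n^2+8n^{3/2}\log m\le\frac{k\Delta}2+\frac{k\Delta}2.
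\]
This is \eqref{eq:loss}.
\end{proof}

\end{document}
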